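# Near-Optimality of Infinite-Sample MPPI Feedback for Smooth, Nearly Input-Affine Systems, Uniformly Down to Zero Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive path integral (MPPI) control is derived from stochastic optimal control, but the derivation needs continuous time and input-affine dynamics. We bound the closed-loop cost of giving up both. We consider a fixed finite horizon, Euler-discretized dynamics with step $h$, bounded smooth coefficients and state costs, Gaussian input noise matched to a quadratic control cost, and exactly evaluated expectations. If the non-affine part of the dynamics has slope at most $\varepsilon$ in the input, then MPPI feedback is within $C(\varepsilon^2+h\log(1/h))$ of the best causal policy. The constant is independent of the initial state and of the temperature $\lambda\in(0,1]$. Neither convexity nor a unique minimizer is assumed, so the bound includes the loss from averaging distinct optimal trajectories. Examples attain the order $\varepsilon^2+h$. They also show that the slope cannot be replaced by the amplitude of the non-affine part, and that no such bound holds for the open-loop problem.

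## I. Introduction and Overview

MPPI control simulates random input sequences, weights them exponentially by their costs, and applies the first element of the weighted mean [3]. For an input-affine diffusion whose noise matches the control cost, this rule is the optimal feedback [2]. In applications it is used in discrete time, and often with dynamics that are not input-affine.

Homburger, Messerer, Diehl, and Reuter [1] asked which optimal control problem (OCP) the method then solves. For smooth deterministic problems with a unique nondegenerate minimizer, they showed that the input error is of second order in the sampling standard deviation. They left the suboptimality for the two stochastic problems open. For the closed-loop problem, they conjectured that it is governed by some measure of the deviation from input-affinity [1, Sec. III-B].

Later work has mostly treated MPPI as a deterministic optimizer. There are low-temperature and finite-sample guarantees for nonconvex problems with a unique minimizer [5], [6], descent results [7], and closed-loop stability results [5], [8]. The linear-quadratic stochastic case is studied in [9]. For nominal model predictive control, the loss relative to the stochastic optimum is of fourth order for small noise in a smooth setting [10]. We are not aware of a bound on this loss for MPPI that covers nonconvex problems uniformly in the noise level.

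The difficulty is that MPPI averages. If passing an obstacle on the left and on the right are equally good, the weighted mean steers into it. At such states Laplace's method does not give a good input, and the derivative of the feedback grows like the inverse temperature.

### A. Contribution and Outline

We prove a form of the conjecture of [1]. For bounded smooth data, matched input noise, and exact expectations (Assumptions 1 and 2), the closed-loop suboptimality is $\mathcal O(\varepsilon^2+h\log(1/h))$, uniformly in the initial state and in $\lambda\in(0,1]$. Here $\varepsilon$ is the Lipschitz constant, in the input, of the non-affine part of the dynamics. As a uniform bound, this is sharp up to the logarithm. In particular, a term in $h$ is needed even for linear dynamics.

The proof uses one quantity twice: the covariance of the cost gradient under the MPPI weights. This covariance bounds the loss in one step. It also makes the closed loop expand volume in the state space. The available volume is limited, so averaging between distinct trajectories cannot persist. The closest precedent for this idea is the entropy estimate behind the vanishing-viscosity rate for Hamilton–Jacobi equations in [11]; see also [12]. That estimate concerns the optimally controlled diffusion. Our closed loop is a suboptimal discrete-time map with possibly degenerate noise and non-affine inputs.

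Section II states the problems and Section III the MPPI feedback. Section IV proves the main theorem, and Section V discusses its scope. Section VI gives the lower bounds, and Section VII summarizes.

### B. Notation and Preliminaries

We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_q$ for $L^q$ norms, $D$ for Jacobians, and $f_x,f_v$ for partial derivatives. For random vectors, $\operatorname{Cov}(X,Y)=\mathbb E[(X-\mathbb EX)(Y-\mathbb EY)^\top]$ and $\operatorname{Var}(X)=\operatorname{tr}\operatorname{Cov}(X,X)$. The Kullback–Leibler divergence is $\mathrm{KL}$.

The letter $C$ denotes positive constants that may change from line to line. They depend only on the horizon $T$, the bound $K$ of Assumption 1, and the dimensions $n_x,n_u$. The symbol $\mathcal O(z)$ denotes a quantity of norm at most $Cz$.

## II. Stochastic Optimal Control Problems

Let $T>0$ and $h=T/N\le 1/2$. The system is
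$$x_{k+1}=x_k+hf(x_k,v_k),\qquad v_k=u_k+\sigma w_k,\qquad k=0,\dots,N-1, \tag{1}$$
with $x_k\in\mathbb R^{n_x}$, $u_k\in\mathbb R^{n_u}$, and independent $w_k\sim\mathcal N(0,I)$. For $x_k=x$ and applied inputs $V=(v_k,\dots,v_{N-1})$, the *path cost* is
$$S_k(x,V)=h\sum_{i=k}^{N-1}c(x_i)+E(x_N).$$

**Assumption 1.** The dynamics have the form
$$f(x,v)=B(x)v+r(x,v),\qquad |r_v|\le\varepsilon\le K .$$
The functions $B,r,c,E$ are twice continuously differentiable. The functions $B,c,E$, their first two derivatives, and $r,r_x,r_{xx}$ are bounded by $K$.

The drift is part of $r$, and $\varepsilon=0$ is the input-affine case. No rank or controllability condition is placed on $B$.

### A. Closed-Loop Stochastic Optimal Control

A policy $\pi$ chooses $u_k$ as a function of $v_0,\dots,v_{k-1}$. From the initial state $\overline x_0$, its cost is
$$J^\pi(\overline x_0)=\mathbb E\Big[S_0(\overline x_0,V)+\frac h2\sum_{k=0}^{N-1}|u_k|^2\Big].$$
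The closed-loop problem (CLS-OCP) has the value $V_{\rm cls}=\inf_\pi J^\pi$.

### B. Open-Loop Stochastic Optimal Control

The open-loop problem (OLS-OCP) admits only fixed sequences $(u_0,\dots,u_{N-1})$. Its value is $V_{\rm ols}\ge V_{\rm cls}$.

## III. MPPI Solution Method

**Assumption 2.** MPPI samples with the covariance $\sigma^2I$ of the plant noise, evaluates expectations exactly, and uses the temperature $\lambda=\sigma^2h$. Moreover, $0<\lambda\le1$.

The relation $\lambda=\sigma^2h$ is the matching condition $\lambda R^{-1}=\Sigma$ of [1], with $R=hI$. Other constant matched pairs reduce to it by a linear change of the input. The range of $\lambda$ covers three regimes: vanishing noise at fixed $h$, fast sampling at fixed $\sigma$, and the diffusion limit at fixed $\lambda$.

Let $\Pi$ be the law under which the $v_i$ are independent $\mathcal N(0,\sigma^2I)$. The *free energy*, the *optimal distribution*, and the *MPPI feedback* are
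$$F_k(x)=-\lambda\log\mathbb E_\Pi\, e^{-S_k(x,V)/\lambda},\qquad \frac{d\mathbb Q_{k,x}}{d\Pi}=e^{(F_k(x)-S_k(x,V))/\lambda},\qquad \mu_k(x)=\mathbb E_{\mathbb Q_{k,x}}[v_k].$$
In particular, $F_N=E$. We write $J^{\rm MPPI}$ for the cost of the policy $u_k=\mu_k(x_k)$, which replans over the remaining horizon at every step.

The law $Q_{k,x}$ of $v_k$ under $\mathbb Q_{k,x}$ has a density proportional to
$$\exp\Big(-\frac{\varphi(v)+|v|^2/2}{\sigma^2}\Big),\qquad \varphi(v):=\frac1hF_{k+1}\big(x+hf(x,v)\big). \tag{2}$$
The following identity is standard in KL control; compare [4].

**Proposition 1.** *Every policy satisfies*
$$J^\pi(\overline x_0)-F_0(\overline x_0)=h\sum_{k=0}^{N-1}\mathbb E\Big[\sigma^2\,\mathrm{KL}\big(\mathcal N(u_k,\sigma^2I)\,\|\,Q_{k,x_k}\big)\Big]. \tag{3}$$

*Proof.* By the definition of $F_k$,
$$\sigma^2\log\frac{d\mathcal N(u,\sigma^2I)}{dQ_{k,x}}(v)=u^\top v-\frac{|u|^2}2+\varphi(v)+c(x)-\frac{F_k(x)}h. \tag{4}$$
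Average over $v\sim\mathcal N(u,\sigma^2I)$, multiply by $h$, and sum along the trajectory. The free energies telescope. ∎

## IV. Investigation of Suboptimality

We first collect the functional inequalities needed for Theorem 1.

**Lemma 1** (from [14, Ch. 5]). *Let $Q$ have a density of the form (2), with $\varphi$ continuously differentiable and $|\nabla\varphi|\le C$. Let $\mu$ be its mean.*

*(a) $\sigma^2\,\mathrm{KL}(Q\|\mathcal N(\mu,\sigma^2I))\le\frac12\mathbb E_Q|\nabla\varphi+\mu|^2$.*

*(b) If $\sigma\ge1$, then for all bounded continuously differentiable $y:\mathbb R^{n_u}\to\mathbb R^{n_u}$ and all $u$,*
$$\operatorname{Var}_Q(y)\le C\sigma^2\,\mathbb E_Q|Dy|^2,\qquad |u-\mu|^2\le C\sigma^2\,\mathrm{KL}(\mathcal N(u,\sigma^2I)\|Q).$$

*Proof.* Part (a) is the Gaussian logarithmic Sobolev inequality. For (b), in the variable $v/\sigma$ the measure $Q$ is a standard Gaussian perturbed by a $C$-Lipschitz potential. Convolution with a Gaussian of width $2C$ splits this potential into a part with Hessian norm at most $1/2$ and a part bounded by a constant. The Bakry–Émery criterion and the Holley–Stroock principle then give a logarithmic Sobolev inequality with constant $C$. It implies the Poincaré inequality and, by Herbst's argument and entropy duality, the bound on the means. ∎

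**Theorem 1.** *Under Assumptions 1 and 2, for every initial state $\overline x_0$,*
$$F_0\le V_{\rm cls}\le J^{\rm MPPI}\le F_0+C\Big(\varepsilon^2+h+\min\{h,\lambda\}\log\frac1h\Big). \tag{5}$$
*The constant $C$ depends only on $T,K,n_x,n_u$.*

*Proof.* The first inequality follows from (3), and the second holds by definition. For the third, put
$$\gamma:=\varepsilon+\sqrt h .$$
We often use $h\sigma\le\sqrt h$. For fixed $N$, all derivatives of the path cost used below grow at most polynomially in $V$. This justifies differentiation under the integral and integration by parts.

**Step 1: Sensitivities are bounded uniformly in $\lambda$.** We show that, for all $k$ and $x$,
$$\|\nabla_xS_k\|_{L^2(\mathbb Q_{k,x})}+\|\nabla_x^2S_k\|_{L^2(\mathbb Q_{k,x})}\le C. \tag{6}$$
Since $S_k$ is bounded, $d\mathbb Q_{k,x}/d\Pi\le e^{C/\lambda}$. Hence every $X$ satisfies
$$\|X\|_{L^2(\mathbb Q_{k,x})}\le\|X\|_{L^{2/\lambda}(\mathbb Q_{k,x})}\le C\|X\|_{L^{2/\lambda}(\Pi)}.$$
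By the chain rule, it suffices to bound $\partial x_i/\partial x$ in $L^{4/\lambda}(\Pi)$ and $\partial^2x_i/\partial x^2$ in $L^{2/\lambda}(\Pi)$.

Under $\Pi$, write $v_i=\sigma w_i$. Both derivatives, viewed as vectors, obey a recursion
$$z_{i+1}=z_i+h\sigma A_iw_i+hb_i,\qquad |A_i|+|b_i|\le C(|z_i|+\omega_i),$$
where $(z_i,A_i)$ is independent of $w_i$. Here $\omega_i=0$ for the first derivative and $\omega_i=|\partial x_i/\partial x|^2$ for the second.

For $q\ge2$, apply Itô's formula to $|z+AW_t|^q$, with $W$ a Brownian motion independent of $(z,A)$. Hölder's inequality then gives
$$\|z+AW_1\|_q^2\le\|z\|_q^2+(q-1)\,n_u\|A\|_q^2 .$$
For $q\le4/\lambda$ we have $qh^2\sigma^2\le4h$. Therefore $1+\|z_{i+1}\|_q^2\le(1+Ch)(1+\|z_i\|_q^2)$ whenever $\|\omega_i\|_q\le C$. Applying this to the first and then to the second derivative proves (6).

Differentiating $F_k$ gives, with moments taken under $\mathbb Q_{k,x}$,
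$$|\nabla F_k|\le C,\qquad \nabla^2F_k=\mathcal O(1)-\lambda^{-1}\operatorname{Cov}(\nabla_xS_k,\nabla_xS_k)\preceq CI. \tag{7}$$

**Step 2: The Jacobian of the feedback.** In Steps 2–5, fix $k<N$ and $x$. Abbreviate $B=B(x)$, $\mu=\mu_k(x)$, $Q=Q_{k,x}$, $v=v_k$, and $x^+=x+hf(x,v)$. Unmarked moments refer to $\mathbb Q_{k,x}$. Define
$$p:=\nabla_xS_{k+1}(x^+,v_{k+1},\dots,v_{N-1}),\qquad G:=f_v(x,v)^\top p=h^{-1}\nabla_vS_k,$$
$$s=s_k(x):=\operatorname{Var}(G)^{1/2},\qquad a=a_k(x):=s+\gamma .$$
Given $v$, the later inputs have the law $\mathbb Q_{k+1,x^+}$. Thus $\nabla\varphi(v)=\mathbb E[G\mid v]$. By (6), we have $\mathbb E[|p|^2\mid v]\le C$, and so $|\nabla\varphi|\le C$ and $a\le C$.

Integration by parts in $v$ yields $\mathbb E[(v+G)X]=\sigma^2\mathbb E[\nabla_vX]$ for scalar $X$. Taking $X=1$, and then the components of $v$ and of $p$, gives
$$\mu=-\mathbb EG,\qquad \operatorname{Var}(v)=n_u\sigma^2-\operatorname{tr}\operatorname{Cov}(G,v),\qquad \operatorname{Cov}(v,p)=-\operatorname{Cov}(G,p)+\mathcal O(\lambda).$$
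The last identity uses $D_vp=h\nabla_x^2S_{k+1}f_v$ and (6). By the Cauchy–Schwarz inequality,
$$|\mu|\le C,\qquad \tau:=\operatorname{Var}(v)^{1/2}\le s+\sqrt{n_u}\,\sigma. \tag{8}$$

Next, $\lambda D\mu_k=-\operatorname{Cov}(v,\nabla_xS_k)$, where
$$\nabla_xS_k=h\nabla c(x)+p+hf_x^\top p,\qquad \|f_x^\top p\|_2\le C(1+\sigma). \tag{9}$$
Since $h(1+\sigma)^2\le2(h+\lambda)$, it follows that
$$\lambda D\mu_k=\operatorname{Cov}(G,p)+\mathcal O(\lambda+h),\qquad |D\mu_k|\le C/\lambda. \tag{10}$$

Let $\Delta$ be a matrix with $|\Delta|\le C$, and let $e\in\mathbb R^{n_u}$. Then $p^\top(B+\Delta)e$ differs from $G^\top e$ by at most $(|\Delta|+\varepsilon)|p||e|$. Insert this in (10), use Young's inequality, and divide by $\sigma^2$:
$$h\,e^\top D\mu_k\,(B+\Delta)e\ \ge\ \frac{\operatorname{Var}(G^\top e)}{2\sigma^2}-C\Big(\frac{|\Delta|^2+\gamma^2}{\sigma^2}+h\Big)|e|^2. \tag{11}$$

**Step 3: Comparing the applied input with the optimal distribution.** Let $\ell=d\mathcal N(\mu,\sigma^2I)/dQ$. The upper Hessian bound in (7) and $|r_v|\le\varepsilon$ show that $\varphi$ is almost concave:
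$$\varphi(v')\le\varphi(v)+\nabla\varphi(v)^\top(v'-v)+C\varepsilon|v'-v|+Ch|v'-v|^2. \tag{12}$$
By (4) and $\mathbb E\log\ell\le0$,
$$\sigma^2\log\ell(v')\le\varphi(v')-\mathbb E\varphi+\mu^\top(v'-\mu).$$
Put $v'=\mu+\sigma w$ and average (12) over $v\sim Q$. Since $\mathbb E\nabla\varphi=-\mu$ and $\operatorname{Var}(\nabla\varphi)\le s^2$, the last right-hand side is at most
$$s\tau+C\varepsilon(\sigma|w|+\tau)+Ch(\sigma^2|w|^2+\tau^2).$$
With (8), we obtain
$$\sigma^2\log\ell(\mu+\sigma w)\le C\big[a(a+\sigma)+\varepsilon\sigma|w|+h\sigma^2(1+|w|^2)\big]. \tag{13}$$

We also need a gradient bound. Let $U(v)=\varphi(v)+|v|^2/2$, and let $\varrho$ be the density of $Q$. By (12),
$$\varrho(v+d)\ge\varrho(v)\exp\Big(-\frac{\nabla U(v)^\top d+C\varepsilon^2+C|d|^2}{\sigma^2}\Big).$$
Integrate over $d$. The left-hand side integrates to one, and the right-hand side is a Gaussian integral. At $v=\mu+\sigma w$ we have $\varrho=(2\pi\sigma^2)^{-n_u/2}e^{-|w|^2/2}/\ell$, so
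$$C^{-1}|\nabla U|^2\le\sigma^2\log\ell+C\big(\varepsilon^2+\sigma^2+\sigma^2|w|^2\big).$$
Since $\nabla U=\nabla\varphi+\mu+\sigma w$, inequality (13) gives
$$|\nabla\varphi(\mu+\sigma w)+\mu|\le C(a+\sigma+\sigma|w|). \tag{14}$$

**Step 4: The loss in one step.** Write $\mathbb E_w$ for expectation over the plant noise, with $v=\mu+\sigma w$. The summand in (3) is $g_k(x):=\sigma^2\mathbb E_w\log\ell$. We claim that
$$g_k\le Ca^2\quad\text{if }\sigma<1,\qquad\quad g_k\le C\Big(\frac{s^2}{\sigma^2}+\gamma^2\Big)\quad\text{if }\sigma\ge1. \tag{15}$$
If $\sigma<\min\{a,1\}$, this follows by averaging (13). In all other cases $a\le C\sigma$. Then (13) gives
$$\log\ell\le C(1+\delta^2|w|^2),\qquad \delta:=\varepsilon/\sigma+\sqrt h. \tag{16}$$
In particular, there is a constant $C_1\ge1$ such that $\ell\le C_1$ whenever $\delta|w|\le1$.

The two divergences between $Q$ and $\mathcal N=\mathcal N(\mu,\sigma^2I)$ are
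$$\mathrm{KL}(\mathcal N\|Q)=\int(\ell\log\ell-\ell+1)\,dQ,\qquad \mathrm{KL}(Q\|\mathcal N)=\int(\ell-1-\log\ell)\,dQ .$$
Both integrands are nonnegative. On $\{\ell\le C_1\}$, the first is at most $C$ times the second. On $\{\ell>C_1\}$, the first is at most $\ell\log\ell$, and by (16) it contributes at most $C\delta^4\,\mathbb E_w|w|^4$. Moreover,
$$\sigma^2\delta^4\le C(\varepsilon^4/\sigma^2+\sigma^2h^2)\le C\gamma^2.$$
Lemma 1(a) now gives
$$g_k\le C\operatorname{Var}(\nabla\varphi)+C\gamma^2. \tag{17}$$
This proves (15) for $\sigma<1$.

For the remaining case, and for Step 5, define
$$y(v):=B^\top\nabla F_{k+1}(x^+),\qquad t(v)^2:=\operatorname{Var}(B^\top p\mid v).$$
For every $\sigma$, the law of total variance and (7) give
$$|y-\nabla\varphi|\le C\varepsilon,\qquad \mathbb E\,t^2\le Ca^2,\qquad Dy=\mathcal O(h)-\sigma^{-2}\operatorname{Cov}(B^\top p,G\mid v). \tag{18}$$
Thus $|Dy|\le C(h+t/\sigma^2)$. For $\sigma\ge1$, Lemma 1(b) yields
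$$\operatorname{Var}(\nabla\varphi)\le C(\varepsilon^2+\sigma^2h^2+a^2/\sigma^2).$$
With (17), this completes the proof of (15).

**Step 5: Noise removes large variances.** Step 6 will control only $\min\{\sigma^2,s^2\}$. To remove this truncation, we prove for $\sigma<1$ and $k\le N-2$ that
$$\mathbb E_w\,a_{k+1}(x^+)^2\le\tfrac12a^2+C\min\{\sigma^2,s^2\}+C\gamma^2. \tag{19}$$

By (9) at time $k+1$, the vector $G$ of that time differs from $B(x^+)^\top p$ by at most $C\gamma$ in $L^2(\mathbb Q_{k+1,x^+})$. Also $|B(x^+)-B|\le Ch(1+|v|)$. Hence $s_{k+1}(x^+)\le t(v)+C(\gamma+h|v|)$, and
$$\mathbb E_w\,a_{k+1}(x^+)^2\le C\,\mathbb E_wt^2+C\gamma^2. \tag{20}$$

We have $\operatorname{tr}\operatorname{Cov}(B^\top p,G\mid v)\ge t^2-C\varepsilon t$. Taking the trace in (18) therefore gives
$$t^2\le-2\sigma^2\operatorname{tr}Dy+C\gamma^2.$$
Gaussian integration by parts shows that
$$\sigma\,\mathbb E_w\big[(1+|w|^2)\operatorname{tr}Dy\big]=\mathbb E_w\big[(|w|^2-1)\,w^\top(y+\mu)\big].$$
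Bounding $y+\mu$ by (14) and (18), we obtain
$$\mathbb E_w\big[(1+|w|^2)t^2\big]\le C\sigma(a+\sigma)+C\gamma^2. \tag{21}$$

If $\sigma<a$, then (21) and Young's inequality bound (20) by $a^2/2+C\sigma^2+C\gamma^2$.

If $a\le\sigma$, split according to whether $\delta|w|\le1$, and use $\ell\le C_1$ on that event. With (18) and (21),
$$\mathbb E_wt^2\le C_1\mathbb E\,t^2+\delta^2\,\mathbb E_w[|w|^2t^2]\le Ca^2+C\delta^2\sigma^2\le Ca^2 .$$

In both cases, (20) is at most $a^2/2+C\min\{\sigma^2,a^2\}+C\gamma^2$. This implies (19).

**Step 6: The volume bound.** Let $x_0$ be uniformly distributed in the ball of radius $\eta\le1$ around $\overline x_0$. Write $\mathbb E_{\rm cl}$ for expectation along the MPPI closed loop from this random state. We claim that
$$\sum_{k=0}^{N-1}\mathbb E_{\rm cl}\min\Big\{1,\frac{s_k(x_k)^2}{\sigma^2}\Big\}\le C\Big(1+\log\frac1\eta+\frac{N\gamma^2}{\sigma^2}\Big). \tag{22}$$
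The left-hand side is at most $N=T/h$. We may therefore assume that $h$ and $\gamma/\sigma$ are below a small constant.

Replace each $w_k$ by zero if $|w_k|>h^{-1/4}$. By Markov's inequality for $|w_k|^8$, this changes the trajectory with probability at most $CNh^2\le Ch$. It therefore changes the left-hand side of (22) by at most $C$. The truncated noise is still symmetric.

For $|w|\le h^{-1/4}$, consider the closed-loop map
$$\Psi(x)=x+hf\big(x,\mu_k(x)+\sigma w\big).$$
Put $\vartheta:=h(1+\sigma|w|)\le2h^{1/4}$. Since $\vartheta^2/\sigma^2\le2\gamma^2/\sigma^2+2h$, the subtracted term in (11) is at most $\theta|e|^2$ whenever $|\Delta|\le C(\varepsilon+\vartheta)$, where
$$\theta:=C(\gamma^2/\sigma^2+h)\le\tfrac12 .$$

*The map $\Psi$ is injective.* Suppose that $\Psi(x)=\Psi(x')$. Set $d=x-x'$ and $e=\mu_k(x)-\mu_k(x')$. Varying first the input and then the state in $f$ gives
$$(I+\mathcal O(\vartheta))\,d=-h\big(B(x)+\mathcal O(\varepsilon)\big)e .$$
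In particular, $|d|\le Ch$. At every point $x^\alpha=x'+\alpha d$ with $\alpha\in[0,1]$, we can thus write $d=-h(B(x^\alpha)+\Delta_\alpha)e$ with $|\Delta_\alpha|\le C(\varepsilon+\vartheta)$. By (11),
$$|e|^2=\int_0^1e^\top D\mu_k(x^\alpha)\,d\;\mathrm d\alpha\le\theta|e|^2 .$$
Hence $e=0$, and then $d=0$.

*The map $\Psi$ expands volume where $s_k$ is large.* Sylvester's determinant identity gives
$$\det D\Psi=\det(I+hf_x)\,\det\big(I+hD\mu_k(B+\Delta)\big),\qquad B+\Delta:=(I+hf_x)^{-1}f_v,$$
with $|\Delta|\le C(\varepsilon+\vartheta)$. By (11), the symmetric part of the second matrix dominates
$$(1-\theta)\Big(I+\frac{\operatorname{Cov}(G,G)}{2\sigma^2}\Big).$$
If a real matrix has a positive definite symmetric part, its determinant is at least the determinant of that part (Ostrowski–Taussky [15, Sec. 7.8]). Therefore
$$\log\det D\Psi\ge\log\det(I+hf_x)+\log\Big(1+\frac{s_k^2}{2\sigma^2}\Big)-2n_u\theta. \tag{23}$$
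The matrix $hf_x$ is $\mathcal O(h)$ plus a term that is linear in $w$ and of size $\mathcal O(h\sigma|w|)$. For small $M$ we have $\log\det(I+M)\ge\operatorname{tr}M-C|M|^2$. By symmetry of the noise, the first term on the right of (23) thus has conditional mean at least $-Ch$.

*The total expansion is limited.* Fix the noise sequence. The map $x_0\mapsto x_N$ is injective. If $\rho$ is the density of $\mathcal N(\overline x_0,I)$, a change of variables gives
$$\int\rho(x_N)\det\frac{\partial x_N}{\partial x_0}\,\mathrm dx_0\le1.$$
Restrict the integral to the ball, average over the noise, and apply Jensen's inequality:
$$\mathbb E_{\rm cl}\log\det\frac{\partial x_N}{\partial x_0}\le n_x\log\frac1\eta+C+\frac12\mathbb E_{\rm cl}|x_N-\overline x_0|^2 .$$
The last term is at most $C$, because $x_N-x_0$ is a bounded term plus a martingale of variance at most $CNh^2\sigma^2\le C$. Summing (23) over $k$ proves (22).

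**Step 7: Conclusion.** Take $\eta=h\lambda^{3/2}$.

If $\sigma\ge1$, then $\lambda\ge h$ and $s_k/\sigma\le C$. Inequalities (15) and (22) give
$$h\sum_k\mathbb E_{\rm cl}\,g_k\le C\Big(\gamma^2+h\log\frac1h\Big).$$

If $\sigma<1$, sum (19) over $k$, use $a_0\le C$, and apply (22). This gives
$$\sum_k\mathbb E_{\rm cl}\,a_k^2\le C\Big(1+\sigma^2\log\frac1\eta+N\gamma^2\Big).$$
We have $\sigma^2\log(1/\lambda)\le1+\sigma^2\log(1/h)$. Hence (15) yields
$$h\sum_k\mathbb E_{\rm cl}\,g_k\le C\Big(\gamma^2+\lambda\log\frac1h\Big).$$

By (3), this proves (5) on average over the ball. It remains to pass to its center. Let $P_x$ be the law of the applied inputs $V$ in the closed loop from $x$. Drive a second copy $x_k'$ of (1), started at $x'$, with the *same applied inputs*. Then
$$x_{k+1}-x_{k+1}'=x_k-x_k'+h\sigma\big(B(x_k)-B(x_k')\big)w_k+\mathcal O(h|x_k-x_k'|),$$
so $\mathbb E_{P_x}|x_k-x_k'|^2\le C|x-x'|^2$. The chain rule for relative entropy and (10) give
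$$\mathrm{KL}(P_x\|P_{x'})=\sum_k\frac{\mathbb E_{P_x}|\mu_k(x_k)-\mu_k(x_k')|^2}{2\sigma^2}\le\frac{C|x-x'|^2}{\lambda^3}.$$
The realized cost is a function of the initial state and $V$, bounded by $C$. For fixed $V$, replacing $x$ by $x'$ changes it by at most $C|x-x'|/\lambda$ in $L^1(P_x)$. With Pinsker's inequality,
$$|J^{\rm MPPI}(x)-J^{\rm MPPI}(x')|\le C\lambda^{-3/2}|x-x'| .$$
Together with (7), this shows that $J^{\rm MPPI}-F_0$ varies by at most $Ch$ over the ball. Thus (5) holds at $\overline x_0$. ∎

When the noise is not small, the theorem also bounds the error in the inputs.

**Corollary 1.1.** *Let Assumptions 1 and 2 hold, and let $\sigma\ge1$. Along the trajectories of any policy $\pi$,*
$$h\sum_{k=0}^{N-1}\mathbb E|u_k-\mu_k(x_k)|^2\le C\Big(J^\pi-V_{\rm cls}+\varepsilon^2+h\log\frac1h\Big).$$

*Proof.* By Lemma 1(b) and (3), the left-hand side is at most $C(J^\pi-F_0)$. Now bound $V_{\rm cls}-F_0$ by (5). ∎

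## V. Alternatives and Sampling Error

**Diffusion samplers** lead to a related discretization problem. Their analyses, such as [13], bound the divergence of the exact path law from the discretized one, which is an expectation under the exact law. The control loss (3) is the divergence in the opposite direction. It must be estimated along the trajectories that MPPI itself produces, which is the purpose of Steps 5 and 6.

**Approximate expectations** preserve the bound if they are accurate enough. Suppose that the implemented inputs are bounded by a fixed constant. Suppose also that, given the past, their mean-square distance from $\mu_k(x_k)$ is at most $\sigma^2h^3$. The law of $V$ then has divergence at most $Th^2/2$ from $P_{\overline x_0}$. By Pinsker's inequality and $\sigma h^{3/2}\le h$, the cost changes by at most a constant times $h$. We make no claim about the number of rollouts needed for this accuracy; see [5], [16].

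**The assumptions** exclude unbounded or discontinuous state costs, hard constraints, and plant noise that differs from the sampling noise. We have not tracked how $C$ grows with $T$, $K$, and the dimensions.

## VI. Examples

The following scalar examples have $T=1$, $c=0$, and $\overline x_0=0$. They satisfy Assumption 1 with one absolute constant $K$.

**A) The term $h$ is necessary, and the open-loop analogue fails.** Let $f(x,v)=v$, $E(x)=3\cos x$, and $\lambda\le h^2/576$. Define
$$H(t)=\min_y\Big[\frac{y^2}{2t}+3\cos y\Big].$$
For $t\ge1/2$, a minimizer is nonzero and satisfies $y=3t\sin y$. Hence $|y|\ge1$. Inserting a minimizer for $H(1-h)$ into $H(1)$ gives $H(1-h)-H(1)\ge h/2$.

The noise adds a $\mathcal N(0,\lambda)$ variable to $x_N$, so a constant input shows that $V_{\rm cls}\le V_{\rm ols}\le H(1)+3\sqrt\lambda$. By symmetry, $\mu_0(0)=0$. The Cauchy–Schwarz inequality for the remaining inputs then gives $J^{\rm MPPI}\ge H(1-h)-3\sqrt\lambda$. Therefore
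$$J^{\rm MPPI}-V_{\rm cls}\ge h/4,$$
although the dynamics are linear.

In the same example, the whole MPPI sequence $\mathbb E_{\mathbb Q_{0,0}}[V]$ is zero. Its open-loop cost is at least $3-3\sqrt\lambda$, whereas $H(1)\le\pi^2/8$. Its suboptimality for the OLS-OCP thus exceeds $1$, however small $h$ is.

**B) The term $\varepsilon^2$ is necessary.** For $0<\sigma\le\varepsilon\le1$, let $B=0$ and $r(x,v)=\varepsilon^2(1-\cos(v/\varepsilon))$. The state stays in $[0,2]$. Let $E$ be smooth and compactly supported, with $E(x)=-3x$ on $[0,2]$.

Since $r$ is even in $v$, MPPI always applies zero. Its cost is $-3\varepsilon^2(1-e^{-\sigma^2/(2\varepsilon^2)})$. The constant input $\pi\varepsilon/2$ costs $\varepsilon^2(\pi^2/8-3)$. Hence, for every $h$,
$$J^{\rm MPPI}-V_{\rm cls}\ge\varepsilon^2\big(3e^{-1/2}-\pi^2/8\big)\ge\varepsilon^2/2 .$$

Now run A and B side by side as one two-dimensional system. The optimal distribution factorizes, so the loss is at least $h/4+\varepsilon^2/2$ for all sufficiently small $\sigma$. This matches (5), whose logarithmic term is at most $h$ once $\lambda\le h/\log(1/h)$.

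**C) Slope cannot be replaced by amplitude.** Add a dead zone to Example A by setting $r(x,v)=-v\chi(v/d)$ with $0<d\le1/2$. Here $\chi:\mathbb R\to[0,1]$ is a fixed smooth even function that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. The dynamics differ from linear ones by at most $2d$.

By symmetry, $\mu_k(0)=0$ for all $k$. As $\sigma\to0$ at fixed $h$ and $d$, the state remains at zero with probability tending to one. Thus $J^{\rm MPPI}\to3$, while the cost of the constant input $\pi/2$ tends to $\pi^2/8$. For small noise, an arbitrarily narrow dead zone therefore causes a loss greater than $1$.

## VII. Summary

For bounded smooth data and matched input noise, infinite-sample MPPI feedback solves the finite-horizon closed-loop stochastic OCP up to $\mathcal O(\varepsilon^2+h\log(1/h))$. The bound holds from every initial state and for every temperature in $(0,1]$, without convexity or uniqueness of minimizers. It identifies the input slope of the non-affine part as a measure of the kind conjectured in [1], and the exponent two is optimal. The corresponding statement for the open-loop problem is false. Whether the logarithm can be removed for all temperatures remains open.
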